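# On Masking and Swamping Robustness of Rank-Based Outlier Identifiers for Multivariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A univariate rank identifier that flags a fraction $\alpha$ of the observations has masking breakdown point at most about $\alpha/2$. We show that this weakness of ranks disappears in every fixed dimension $d\ge2$. Here multivariate ranks mean the orientations of the simplices spanned by the data, on which halfspace and simplicial depth are based. For each $\varepsilon\in(0,1)$ we construct a rank identifier which, on samples from any distribution with a density, flags a vanishing fraction of the observations and has masking and swamping breakdown points tending to $\varepsilon$ and $1-\varepsilon$. No translation equivariant identifier has a better limiting pair. We also prove that, if the density is bounded below on some ball, then with probability tending to one the ranks determine the sample up to a projective map and an angular error $O(n^{-1}\log n)$. These results yield a rank median whose breakdown point tends to $1/2$ at every distribution with a density and whose asymptotic efficiency at the normal model is $(2d+4)/(2d+5)$. No deepest point of a rank outlyingness function is more efficient. The constructions are not claimed to be computationally practical.

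*AMS Subject Classification:* Primary 62G35; Secondary 62H12, 62G20, 52C40.

*Key words and phrases:* Outlier detection; Masking; Swamping; Breakdown point; Multivariate ranks; Order type; Efficiency.

## 1 Introduction

An outlier identifier can fail by accepting remote points (masking) or by rejecting the regular ones (swamping). The masking and swamping breakdown points, MBP and SBP, record how much contamination is needed to force each failure. They were developed by Davies and Gather (1993), Dang and Serfling (2010), and Serfling and Wang (2014), among others.

Wang and Serfling (2015) evaluated these measures for the two main univariate approaches. Scaled deviation outlyingness with the median and MAD has both breakdown points near $1/2$. Centered rank outlyingness $|2F(x)-1|$ at threshold $\lambda$ has MBP near $(1-\lambda)/2$. Thus a rank rule that flags 1% of the data is defeated by 0.5% contamination, and they concluded that centered ranks are not competitive at high thresholds.

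Multivariate experience points the same way. Halfspace outlyingness inherits the low MBP of centered ranks. The halfspace median has limiting breakdown point $1/3$ at symmetric distributions (Donoho and Gasko, 1992), and the simplicial median does no better (Chen, 1995). The identifiers for which Wang and Serfling (2018) found high, balanced breakdown points use distances or volumes. This suggests that a procedure which only records the sides of hyperplanes on which points lie must give up robustness, since it cannot tell how far away an outlier is.

We show that this is false in dimension $d\ge2$. Our ranks are the *order type* of the data (Goodman and Pollack, 1983). Spatial and transport ranks use metric information and are not included. The dimension is fixed throughout, and $n\to\infty$. There are three main conclusions.

1. At every distribution with a density, rank identifiers attain every point of the optimal trade-off $\mathrm{MBP}+\mathrm{SBP}=1$ while flagging a vanishing fraction of the regular observations (Theorem 3).
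2. If the density is bounded below on some ball, the ranks determine the sample, with probability tending to one, up to a projective map and an angular error $O(n^{-1}\log n)$ (Theorem 4).
3. One rank median has limiting breakdown point $1/2$ at every distribution with a density, and normal efficiency $(2d+4)/(2d+5)$. This efficiency is the highest possible for the deepest point of a rank outlyingness function (Theorems 5 and 6).

The closest earlier work on the second conclusion is planar. Goaoc et al. (2015) proved a qualitative projective rigidity theorem for limits of order types. Bárány, Pór and Valtr (2021) and Bárány and Pór (2022) proved rigidity for orientation preserving maps of a square grid. A random sample has no lattice structure, and for statistical use we need an error below $n^{-1/2}$, hence below the spacing $n^{-1/d}$ between observations. In the testing literature, Randles (1989) and Oja and Paindaveine (2005) used hyperplane counts about a specified center to recover angles and ranks of distances under elliptical symmetry.

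Several ideas are borrowed. The depth of Section 3.1 combines simplices bounded by hyperplanes (compare Rousseeuw and Hubert, 1999) with optimization over subsets (Rousseeuw, 1984). The proof of Theorem 4 uses the comparison of increments from conjoint measurement (Luce and Tukey, 1964), the linearity test of Blum, Luby and Rubinfeld (1993), and the doubling argument of Hyers (1941).

Section 2 gives definitions and tools. Section 3 presents the first two conclusions and Section 4 the third. All proofs are in the Appendix.

## 2 Background definitions and tools

### 2.1 Rank-based outlier identification

For $y\in\mathbb R^d$ write $\hat y=(1,y)\in\mathbb R^{d+1}$. Two lists of points $(y_i)$ and $(z_i)$ have the same *order type* if the signs of the determinants
$$\det(\hat y_{i_0},\dots,\hat y_{i_d})\quad\text{and}\quad\det(\hat z_{i_0},\dots,\hat z_{i_d})$$
agree for all choices of indices, or are opposite for all choices. For $d=1$ this means that the lists have the same ranks, up to reflection.

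A *rank outlyingness function* $O(x,\mathcal Y)$ is symmetric in the observations of the data set $\mathcal Y=(Y_1,\dots,Y_n)$ and depends only on the order type of the list $(x,\mathcal Y)$. It is therefore affine invariant. A *rank identifier* accepts the points at which such a function is at most a given threshold, and flags the rest. The *center set* of $O$ is the set of its minimizers over the convex hull of $\mathcal Y$.

For data that affinely span $\mathbb R^d$, the order type determines whether $x$ lies in the convex hull of a given subset of the observations. Hence it determines simplicial depth and the halfspace depth $\mathrm{HD}(x,\mathcal Y)$, the smallest fraction of observations in a closed halfspace containing $x$.

### 2.2 Masking and swamping robustness

Let $A(\mathcal Y)$ be the set of points that an identifier accepts. Fix a data set $\mathcal X_n$, and let $\mathcal Y$ range over the data sets obtained by replacing at most $k$ of its observations with arbitrary points.

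- *Masking breakdown* occurs if the union of the sets $A(\mathcal Y)$ is unbounded.
- *Swamping breakdown* occurs if no bounded set meets every $A(\mathcal Y)$.

MBP and SBP are the smallest fractions $k/n$ at which these events occur, taken to be 1 if they never do. They are the geometric forms of the Type A measures that Wang and Serfling (2015) evaluate for contamination by outliers. The breakdown point of a center set is its MBP.

### 2.3 Two background lemmas

The first lemma gives the limits against which our results should be read. Part (i) is the usual translation argument (Lopuhaä and Rousseeuw, 1991).

**Lemma 1.**

(i) *Every translation equivariant identifier has $\mathrm{MBP}+\mathrm{SBP}\le1+1/n$.*

(ii) *If $d=1$, a rank identifier that flags $m<n$ of $n$ distinct observations has $\mathrm{MBP}\le(m/2+1)/n$.*

The second lemma collects two standard facts. See Boucheron, Bousquet and Lugosi (2005, Theorem 5.1) and van der Vaart and Wellner (1996, Theorem 2.7.5).

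**Lemma 2.**

(i) *For a Vapnik–Chervonenkis class of sets there is a constant $C$ with the following property. With probability tending to one, uniformly over the sampled distribution, every set in the class of probability at least $C(\log m)/m$ contains between half and twice its expected number of $m$ independent observations.*

(ii) *The nondecreasing functions from a bounded interval into $[-16,16]$ can be covered by $\exp(C/\eta)$ brackets $[f^-,f^+]$ with $\int(f^+-f^-)\le\eta$, where $C$ depends only on the interval.*

## 3 MBP, SBP and Recovery Results

From now on $d\ge2$, and $\mathcal X_n=(X_1,\dots,X_n)$ consists of the first $n$ terms of an independent sequence with distribution $F$.

### 3.1 MBP and SBP for cage depth

Consider an array of observations with $d+1$ rows of length $d$, in which row $i$ spans a hyperplane $H_i$. Call the array a *cage* for $x$ if there are observations $w_0,\dots,w_d$ such that

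- $x$ is an interior point of the simplex with vertices $w_0,\dots,w_d$;
- for each $i$, the hyperplane $H_i$ strictly separates $x$ from every $w_j$ with $j\ne i$.

Both conditions concern only signs of determinants. They certify that $x$ lies in a bounded cell cut out by $H_0,\dots,H_d$. That cell depends on the array alone, so the certificate is valid even if the witnesses $w_j$ are contaminants.

For $0<\varepsilon<1$ define the *cage depth*
$$D_\varepsilon(x,\mathcal Y)=\min_{|S|=n-\lfloor\varepsilon n\rfloor}\frac{\#\{\text{arrays with indices in }S\text{ that are cages for }x\}}{n^{d(d+1)}} ,$$
where $S\subset\{1,\dots,n\}$. The witnesses may be any observations of $\mathcal Y$. Then $1-D_\varepsilon$ is a rank outlyingness function.

**Theorem 3.** *Let $F$ have a density, and let $0<\varepsilon<1$.*

(i) *For every $\delta>0$ there is $R=R(F,\delta)<\infty$ such that, almost surely for all large $n$, every $\mathcal Y$ obtained from $\mathcal X_n$ by at most $\varepsilon n$ replacements satisfies*
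$$D_\varepsilon(x,\mathcal Y)\ge\delta\ \Longrightarrow\ |x|\le R .$$

(ii) *For every $0\le\varepsilon'<1-\varepsilon$ and $\alpha>0$ there is $\delta=\delta(F,\varepsilon,\varepsilon',\alpha)>0$ such that, almost surely for all large $n$, in every $\mathcal Y$ obtained by at most $\varepsilon'n$ replacements, at most $\alpha n$ of the unreplaced observations have $D_\varepsilon<\delta$.*

(iii) *The identifier that accepts $x$ when $D_\varepsilon(x,\cdot)>0$ has $\mathrm{MBP}>\varepsilon$ at every data set. Almost surely it flags $o(n)$ observations of $\mathcal X_n$, and*
$$\mathrm{MBP}\to\varepsilon,\qquad \mathrm{SBP}\to1-\varepsilon .$$

**Remarks.** (a) By Lemma 1(i), no translation equivariant identifier improves on the limits in (iii). By Lemma 1(ii), no such result holds for $d=1$. Neither symmetry nor moments are assumed.

(b) At a fixed threshold $\delta$, the radius in (i) does not depend on $n$. So $\delta$ plays the part of the multiplier in a median and MAD rule. For the threshold-free rule in (iii), the radius is finite but may grow with $n$.

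(c) It is not enough to assume that $F$ gives no mass to hyperplanes. Take a continuous $F$ on a parabola in the plane. Cyclic relabeling of the sample preserves its order type, so a rank identifier flags all observations or none. If it flags none, moving the last observation to infinity along the parabola gives $\mathrm{MBP}\le1/n$.

### 3.2 What the ranks determine

The order type is unchanged by a projective map whose denominator is positive on the data. The next theorem shows that little else is lost. For $v\ne0$ write $\langle v\rangle=v/|v|$.

**Theorem 4.** *Let $F$ have a density that is bounded below by a positive constant on some ball. There is $C=C(F)$ such that the following holds with probability tending to one. Whenever a finite list $(y_i)$ contains $\mathcal X_n$ and $(z_i)$ has the same order type, there is an invertible $(d+1)\times(d+1)$ matrix $A$ with*
$$\max_i\big|\langle A\hat z_i\rangle-\langle\hat y_i\rangle\big|\le C\,\frac{\log n}{n}.$$

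**Remarks.** (a) The bound covers every point of the list, including observations outside the ball and arbitrary added points. On bounded regions, angular error is comparable to ordinary distance.

(b) For $d=1$ the ranks of a sample carry no information about $F$. For $d\ge2$, the projective group has only $d$ more parameters than the affine group, so ranks lose little that an affine invariant method could use.

(c) The theorem allows added points but not adversarial deletions. Theorem 3 allows both, and its proof does not use Theorem 4.

## 4 Robustness Features of Rank Medians

### 4.1 A rank median with breakdown point one half

Put $\rho_n=(\log n)/\sqrt n$. Call a list $\mathcal Z=(Z_1,\dots,Z_n)$ *nearly normal* if its empirical distribution is within $\rho_n$ of $N(0,I)$ on every open halfspace. Let
$$t(\mathcal Z)=\frac1n\sum_{i=1}^n\psi(Z_i),\qquad \psi(z)=z-\frac{|z|^2-d-2}{2d+4}\,z .$$
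The cubic correction makes $t$ respond to a small projective change of a normal sample in the same way as the origin does.

Call $x$ *eligible* for $\mathcal Y$ if the following three conditions hold:

- $(x,\mathcal Y)$ has the order type of $(t(\mathcal Z),\mathcal Z)$ for some nearly normal $\mathcal Z$;
- $D_{1/2}(x,\mathcal Y)\ge\delta_0$;
- $\mathrm{HD}(x,\mathcal Y)\ge\frac12-\rho_n$.

Here $\delta_0>0$ depends only on $d$ and is fixed in the Appendix. The *deeper half* of $\mathcal Y$ consists of the observations whose depth $D_{1/2}$ is at least the $\lceil n/2\rceil$-th largest. Define
$$O^*(x,\mathcal Y)=\begin{cases}0,&x\text{ eligible},\\ 2-\mathrm{HD}(x,\mathcal Y),&x\text{ not eligible, but in the convex hull of the deeper half},\\ 3,&\text{otherwise.}\end{cases}$$
Put $O^*=3$ for data that do not affinely span $\mathbb R^d$. Then $O^*$ is a rank outlyingness function. Let $C_n^*$ denote its center set, and put
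$$\kappa_d=\frac{2d+5}{2d+4}.$$

**Theorem 5.**

(i) *Let $F$ have a density and let $\varepsilon'<1/2$. There is a ball that, almost surely for all large $n$, contains the center set of every data set obtained from $\mathcal X_n$ by at most $\varepsilon'n$ replacements. The breakdown point of $C_n^*$ tends to $1/2$ almost surely.*

(ii) *If also $F$ is centrally symmetric about a point $\mu$ of its support, then $\sup_{x\in C_n^*}|x-\mu|\to0$ almost surely.*

(iii) *If $F=N(\mu,\Sigma)$ with $\Sigma$ nonsingular, then $C_n^*$ has diameter $o_P(n^{-1/2})$, and any measurable choice $T_n\in C_n^*$ satisfies*
$$\sqrt n\,(T_n-\mu)\Rightarrow N(0,\kappa_d\Sigma).$$

### 4.2 The efficiency limit for ranks

**Theorem 6.** *Let $F=N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and let $C_n$ be the center sets of any sequence of rank outlyingness functions. For every $r>0$,*
$$\limsup_{n\to\infty}P\Big(\sup_{x\in C_n}n(x-\mu)^\top\Sigma^{-1}(x-\mu)\le r^2\Big)\le P(\kappa_d\chi_d^2\le r^2).$$

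**Remarks.** (a) By Theorem 5(iii), $C_n^*$ attains this bound. The best efficiency is $1/\kappa_d$, which is $8/9$ in the plane and $10/11$ in three dimensions.

(b) The bound concerns deepest points, such as the halfspace and simplicial medians. It does not concern averages with rank-based weights, which use the coordinates of the data.

(c) The depth $D_\varepsilon$ involves a search over subsets, and eligibility involves a search over realizations of an order type. Our results determine what ranks can achieve, but give no fast algorithm.

### 4.3 Summary of results

The table gives limiting values at the normal model for identifiers that flag a small fraction $\alpha$ of the observations, and for the associated medians.

| | Centered rank, $d=1$ | Best possible with ranks, $d\ge2$ | Best possible without the rank restriction |
|---|---|---|---|
| (MBP, SBP) | $(\alpha/2,\ 1-\alpha/2)$ | $(\varepsilon,1-\varepsilon)$, any $\varepsilon$ | $(\varepsilon,1-\varepsilon)$, any $\varepsilon$ |
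| Breakdown point of the center | $1/2$ | $1/2$ | $1/2$ |
| Efficiency of the center | $2/\pi$ | $(2d+4)/(2d+5)$ | $1$ |

The last column refers to translation equivariant procedures. For $d\ge2$, using only ranks costs nothing in breakdown and costs exactly $1/(2d+5)$ in efficiency.

## Appendix

**Proof of Lemma 1.** (i) Suppose that $k$ replacements cannot cause masking breakdown, that $l$ replacements cannot cause swamping breakdown, and that $k+l\ge n$. Obtain $\mathcal Y_v$ by translating the first $k$ observations by $v$. The sets $A(\mathcal Y_v)$ lie in a fixed bounded set. The data set $\mathcal Y_v-v$ differs from $\mathcal X_n$ in at most $l$ places, so the sets $A(\mathcal Y_v)-v$ all meet a fixed bounded set. This is impossible for large $|v|$. Hence $(n\,\mathrm{MBP}-1)+(n\,\mathrm{SBP}-1)\le n-1$.

(ii) Some accepted observation is among the $\lfloor m/2\rfloor+1$ largest or among the $\lfloor m/2\rfloor+1$ smallest. Translating that group outward does not change the ranks. □

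The next lemma produces cages.

**Lemma 7.** *Let $F$ have a density, and let $\varepsilon+\varepsilon'<1$. Along a sequence of sample sizes $n\to\infty$, take data sets whose empirical distributions converge weakly to $F$, and obtain $\mathcal Y_n$ from them by at most $\varepsilon'n$ replacements. Let $G_n$ give mass $1/n$ to each unreplaced observation. Suppose that $G_n\to G$ weakly and $x_n\to x$, where $x$ is a Lebesgue density point of $\operatorname{supp}G$. Then $\liminf D_\varepsilon(x_n,\mathcal Y_n)>0$.*

**Proof.** Pass to a subsequence that attains the lower limit. Let $S_n$ attain the minimum in the definition of $D_\varepsilon(x_n,\mathcal Y_n)$, and let $Q_n$ give mass $1/n$ to each unreplaced observation indexed by $S_n$. Along a further subsequence, $Q_n\to Q$ weakly, where $Q\le F$ has mass at least $1-\varepsilon-\varepsilon'>0$. Hence $\operatorname{supp}Q$ has positive Lebesgue measure. Let $E$ be the set of its density points.

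Since $d\ge2$, polar coordinates give
$$\int_{S^{d-1}}\operatorname{vol}_{d-1}\big(E\cap(x+u^\perp)\big)\,du=c_d\int_E\frac{dy}{|y-x|}>0 .$$
We can therefore choose unit vectors $u_0,\dots,u_d$, any $d$ of them linearly independent, such that each hyperplane $x+u_i^\perp$ is spanned by points of $E$. After changes of sign, $\sum c_iu_i=0$ with all $c_i>0$.

For each $j$, the set $\{y:u_i\cdot(y-x)<0\text{ for all }i\neq j\}$ is a nonempty open cone with apex $x$. As $x$ is a density point, the cone contains a point $w_j\in\operatorname{supp}G$. The matrix with entries $c_iu_i\cdot(w_j-x)$ has negative off-diagonal entries and zero column sums. By the Perron–Frobenius theorem it has rank $d$ and a strictly positive right null vector. So the vectors $w_j-x$ span $\mathbb R^d$ and have a vanishing positive combination. Thus $x$ is interior to the simplex with vertices $w_0,\dots,w_d$.

Fix $i$, and take $d$ points of $E$ that span $x+u_i^\perp$. At least one has a nonzero coefficient when $x$ is written as their affine combination. That point has points of $\operatorname{supp}Q$ arbitrarily close to it on both sides of the hyperplane. Replace it by such a point, on the side that moves the hyperplane off $x$ in the direction $-u_i$. If the change is small, the new hyperplane strictly separates $x$ from every $w_j$ with $j\ne i$.

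We now have a cage for $x$ with entries in $\operatorname{supp}Q$ and witnesses in $\operatorname{supp}G$. The conditions for a cage are open. For large $n$, a small neighborhood of each witness contains an observation of $\mathcal Y_n$, and a small neighborhood of each entry has $Q_n$-mass bounded away from zero. The product of these masses is a lower bound for $D_\varepsilon(x_n,\mathcal Y_n)$. □

**Proof of Theorem 3.** (i) For an array whose rows span hyperplanes, let $r$ be the supremum of $|y|$ over the bounded cells of these hyperplanes. Put $r=0$ if there is no bounded cell or if some row does not span a hyperplane. Then $r$ is finite.

Suppose the array is a cage for $x$. The cell containing $x$ is convex and misses every facet of the witness simplex. It therefore lies inside that simplex and is bounded, so $|x|\le r$.

If at most $\varepsilon n$ observations are replaced, we may choose $S$ among the unreplaced indices. This gives
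$$D_\varepsilon(x,\mathcal Y)\le V_n(|x|),\tag{1}$$
where $V_n(R)$ is the fraction of arrays from $\mathcal X_n$ with $r\ge R$. By the strong law for V-statistics with bounded kernels, $V_n(R)\to P(r\ge R)$ almost surely. Choose $R$ so that this probability is less than $\delta$.

(ii) We show that one $\delta>0$ works, for all large $n$, for every sequence of data sets whose empirical distributions converge weakly to $F$. Otherwise a diagonal argument gives such a sequence, data sets $\mathcal Y_n$, and numbers $\delta_n\to0$, for which more than $\alpha n$ unreplaced observations have depth below $\delta_n$. Let $B_n$ give mass $1/n$ to each of these observations.

Along a subsequence, $B_n\to B$ and $G_n\to G$, where $B\le G\le F$ and $B$ has mass at least $\alpha$. Since $B$ has a density, some $x\in\operatorname{supp}B$ is a density point of $\operatorname{supp}G$. Choose $x_n\in\operatorname{supp}B_n$ with $x_n\to x$. Then $D_\varepsilon(x_n,\mathcal Y_n)\to0$, contrary to Lemma 7.

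(iii) For any fixed data set, $V_n(R)=0$ for large $R$. Thus (1) gives $\mathrm{MBP}>\varepsilon$. Part (ii) with $\varepsilon'=0$ and $\alpha\downarrow0$ shows that $o(n)$ observations are flagged.

For $\varepsilon'<1-\varepsilon$ and $\alpha<1-\varepsilon'$, part (ii) shows that some unreplaced observation is always accepted. Hence $\liminf\mathrm{SBP}\ge1-\varepsilon$. Lemma 1(i) now gives both limits. □

**Proof of Theorem 4.** Put $\eta=(\log n)/n$. The letters $c$ and $C$ denote positive constants that depend only on $F$. A small constant $\beta$ will be chosen in terms of them, so as to meet the requirements of Steps 2 and 3. The constants implied by $O(\cdot)$ may depend on $\beta$. All events used have probability tending to one and do not involve $(z_i)$ or the added points.

*Step 0: coordinates.* Fix a simplex inside the ball, and small neighborhoods of its vertices. Among the first $\lfloor n/2\rfloor$ observations choose one in each neighborhood. Call these the anchors $a_0,\dots,a_d$, and condition on them.

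Let $\lambda(y)=B\hat y$ be the vector of barycentric coordinates of $y$ with respect to the anchors. Both $B$ and $B^{-1}$ have norm at most $C$. Define $\lambda'$ likewise for $(z_i)$, using the points matched with the anchors. Corresponding determinants of the vectors $\lambda$ and $\lambda'$ have equal signs.

For points inside the anchor simplex put $r_j=\lambda_j/\lambda_0$ and $s_j=\log r_j$, for $1\le j\le d$. The matched points lie inside their own anchor simplex, and we mark their coordinates with primes. Two facts follow from the equality of signs.

- The coordinates $s_j$ and $s_j'$ order these points in the same way, and so do $s_1-s_j$ and $s_1'-s_j'$. For this, use determinants having $d-1$ anchors as columns.
- Triples have the same orientation in the $(r_1,r_2)$ plane as in the $(r_1',r_2')$ plane. For this, use determinants having $a_3,\dots,a_d$ as columns.

The density of $s$ is at least $c$ on $[-5,5]^d$. Writing $F$ as a mixture, we can extract from the remaining observations $m\ge cn$ points whose $s$-coordinates are independent and uniform on this cube. Call them *test points*.

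Put $\xi=C_1\eta$, with $C_1$ so large that Lemma 2(i) applies to each set of probability at least $c\xi$ used below. These sets are semialgebraic in $r$, of bounded complexity.

*Step 1: the logarithmic coordinates agree up to a common scale.* We claim that there are $p>0$ and $b_1,\dots,b_d$ such that all but $C\beta m$ of the test points in $[-3,3]^d$ satisfy
$$s_j'=p\,\big(s_j+O(\eta)\big)+b_j,\qquad 1\le j\le d.\tag{2}$$
These test points will be called *good*.

Fix $j\ge2$. Linear interpolation gives nondecreasing functions $f,g,h$, with $f$ independent of $j$, such that at all test points
$$s_1'=f(s_1),\qquad s_j'=g(s_j),\qquad s_1'-s_j'=h(s_1-s_j).$$
For this step, rescale all the coordinates $s'$ by a common factor and shift them so that $f(1)-f(-1)=1$ and $f(0)=g(0)=0$.

Every square of side $1/10$ in $[-5,5]^2$ contains the projection $(s_1,s_j)$ of a test point. Given $t\in[-4,3]$, take test points projecting into
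$$(0.9,1)\times(t+1,t+1.1)\quad\text{and}\quad(-1,-0.9)\times(t-0.1,t).$$
The first has the larger $s_1-s_j$, and hence the larger $s_1'-s_j'$. It follows that $g(t+1)-g(t)\le1$. Exchanging the two coordinates gives $f(t+1)-f(t)\le g(1)-g(-1)\le2$. Thus $|f|,|g|\le8$ on $[-4,4]$. Test points near $\pm(3.5,-3.5)$ then give $|h|\le16$ on $[-6,6]$.

Cover these three classes of functions by the brackets of Lemma 2(ii). To each triple of brackets attach the set of $(s,t)\in[-3,3]^2$ at which
$$0\notin\big[f^-(s)-g^+(t)-h^+(s-t),\ f^+(s)-g^-(t)-h^-(s-t)\big].$$
There are $e^{C/\eta}=e^{o(n)}$ such sets. A set of area at least $\beta^2/2$ is missed by all test points with probability at most $e^{-\beta^2m/200}$. So every one of these sets that is missed has area less than $\beta^2/2$.

The set attached to the brackets of $f,g,h$ is missed. Outside it, $|f(s)-g(t)-h(s-t)|$ is at most the sum of the three bracket widths, whose integral over the square is at most $18\eta$. Markov's inequality gives
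$$|f(s)-g(t)-h(s-t)|\le\eta_1:=36\eta/\beta^2\tag{3}$$
outside a subset of $[-3,3]^2$ of area at most $\beta^2$.

Call $s\in[-3,3]$ *regular* if (3) fails for a set of $t$ of length at most $\beta$. The irregular values have length at most $\beta$. Let $0\le\Delta\le2$, and suppose that $s$ and $s+\Delta$ are regular. Applying (3) at $(s,t)$ and $(s+\Delta,t+\Delta)$ gives
$$\big|f(s+\Delta)-f(s)-\{g(t+\Delta)-g(t)\}\big|\le2\eta_1\tag{4}$$
for all $t\in[-3,3-\Delta]$ outside a set of length $2\beta$.

For each $\Delta$, choose one such regular pair and put $\phi(\Delta)=f(s+\Delta)-f(s)$. By (4), any other choice changes this value by at most $4\eta_1$. Applying (4) three times, with a $t$ that avoids the exceptional sets, gives
$$|\phi(\Delta+\Delta')-\phi(\Delta)-\phi(\Delta')|\le6\eta_1\qquad(\Delta,\Delta'\ge0,\ \Delta+\Delta'\le2).$$

Put $p=\phi(2)/2$ and $M=\sup_\Delta|\phi(\Delta)-p\Delta|$, which is finite. For $\Delta\le1$, comparison with $2\Delta$ bounds $|\phi(\Delta)-p\Delta|$ by $M/2+3\eta_1$. For $\Delta>1$, comparison with $2-\Delta$ then bounds it by $M/2+9\eta_1$. Hence $M\le18\eta_1$. Chaining over a bounded number of steps gives $f(s)=ps+b_1+O(\eta)$ at all regular $s$.

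Define regular values of $t$ symmetrically. The same argument shows that $g$ is affine up to $O(\eta)$ at these values. By (4) with $\Delta=1$, its slope is $p+O(\eta)$. The slopes obtained for different $j$ agree up to $O(\eta)$, because they approximate the same $f$ at common regular values. Also $1=f(1)-f(-1)\le4p+O(\eta)$, so $1/5\le p\le C$.

Divide $[-3,3]$ into intervals of length about $\xi$. By monotonicity, the affine approximations hold, with error $O(\eta)$, throughout any interval whose two neighbors contain regular values. For each coordinate, at most $C\beta/\xi$ intervals fail this condition, and each holds at most $C\xi m$ test points. Undoing the rescaling proves (2).

Multiply the coordinates $\lambda_j'$ by positive constants so that all $b_j=0$. This preserves signs of determinants. Good points now satisfy $r_j'=\tilde r_j^{\,p}$, where $\tilde r=r+O(\eta)$.

*Step 2: the scale is one.* In the $(r_1,r_2)$ plane, cut the band $4\le r_1+r_2\le5$ into parallel strips, each made of a lower and an upper layer of width $\xi$. In each layer mark three boxes by requiring $r_1-r_2$ to lie in
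$$[-2,-\tfrac32],\qquad[-\tfrac14,\tfrac14],\qquad[\tfrac32,2],$$
respectively. Require also $s_3,\dots,s_d\in[-3,3]$. There are at least $c/\xi$ strips, and each box contains at least $c\xi m$ test points. For small $\beta$, some strip therefore has a good point in all six boxes.

Suppose $p>1$. Take good points $P,Q$ in the outer boxes of the lower layer, and a good point $R$ in the middle box of the upper layer. Then $R$ lies above the line $PQ$. Moreover, for some $\theta\in[1/4,3/4]$,
$$\tilde R_j=\theta\tilde P_j+(1-\theta)\tilde Q_j+O(\eta),\qquad|\tilde P_j-\tilde Q_j|\ge1\qquad(j=1,2).$$
The power mean of two distinct positive numbers increases with its exponent and has a strictly positive derivative. Compactness gives
$$\big(\theta\tilde P_j^{\,p}+(1-\theta)\tilde Q_j^{\,p}\big)^{1/p}\ge\theta\tilde P_j+(1-\theta)\tilde Q_j+c\min(p-1,1).$$
Unless $p-1=O(\eta)$, it follows that $R_j'<\theta P_j'+(1-\theta)Q_j'$ for $j=1,2$. The line $P'Q'$ has negative slope, so $R'$ lies below it. The first coordinates of $P',Q'$ are in the same order as those of $P,Q$. The orientation of the triple has thus changed, a contradiction.

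For $p<1$, exchange the layers and use the fact that the power mean is smaller than the arithmetic mean by at least $c(1-p)$. We conclude that $p=1+O(\eta)$. Thus
$$r'=r+O(\eta)\quad\text{at all good points.}\tag{5}$$

*Step 3: the good points locate all points.* Fix $i$, and put
$$v=\langle\lambda(y_i)\rangle,\qquad w=\langle\lambda'(z_i)\rangle,\qquad\theta=|v-w|.$$
We show that $\theta=O(\eta)$, and may assume $\theta>0$. Let $e=(v-w)/\theta$. Choose a unit vector $e_0\perp e$ of which $v+w$ is a multiple.

Let $\mathcal B$ be the ball of radius one about $(2,\dots,2)$ in $r$-space. Let $u$ be uniform on the unit sphere of $e_0^\perp$, which has dimension $d-1\ge1$. With probability at least $c$, the hyperplane $\{r:u\cdot\hat r=0\}$ meets the concentric ball of radius $1/2$. After excluding an event of smaller probability, we also have $|u\cdot e|\ge c$. Call such $u$ *suitable*.

For a small constant $\omega$, independent of $\beta$, put
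$$T_u=\{r\in\mathcal B:\ |u\cdot\hat r|\le\xi,\ \operatorname{dist}(\hat r,\mathbb Re_0)\ge\omega\}.$$
For suitable $u$, the slab $\{r\in\mathcal B:|u\cdot\hat r|\le\xi\}$ has volume at least $c\xi$. The distance condition removes from it volume at most $C\omega\xi$, since it removes a set of diameter at most $C\omega$. The $\omega$-neighborhood of any $(d-2)$-dimensional flat also meets the slab in volume at most $C\omega\xi$. Fix $\omega$ small. Then $T_u$ contains at least $c\xi m$ test points outside every such neighborhood.

A given point lies in $T_u$ with probability at most $C\xi/\omega$. The expected number of test points in $T_u$ that are not good is therefore at most $C\beta m\xi/\omega$. For small $\beta$, some suitable $u$ has fewer than $c\xi m$ of them. For this $u$ we can choose good points $r^1,\dots,r^d\in T_u$ successively, each at distance at least $\omega$ from the affine span of its predecessors.

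Define $\nu$ by $\nu\cdot y=\det(\hat r^1,\dots,\hat r^d,y)$, and define $\nu'$ likewise from the matched points. Then $|\nu|\ge c$ and $\langle\nu\rangle=\pm u+O(\eta)$. By (5), $\nu'=\nu+O(\eta)$. On the other hand,
$$u\cdot v=-u\cdot w=\tfrac12\theta\,(u\cdot e).$$
If $\theta/\eta$ exceeded a sufficiently large constant, $\nu\cdot v$ and $\nu'\cdot w$ would have opposite signs. This would contradict the equality of order types. Hence $\theta=O(\eta)$, uniformly in $i$.

Finally, $\lambda'(z)=B'\hat z$ for an invertible matrix $B'$. Take $A=B^{-1}B'$ and use the bounds on $B$ and $B^{-1}$. □

**Proof of Theorem 5.** We first fix $\delta_0$. Apply Lemma 7 to $N(0,I)$, with $\varepsilon=1/2$, no replacements, and $x=0$. A diagonal argument gives $\delta_0>0$ such that $D_{1/2}(x_n,\mathcal X_n)\ge\delta_0$ for all large $n$, whenever $x_n\to0$ and the empirical distributions converge weakly to $N(0,I)$.

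(i) Apply Theorem 3(ii) with $\varepsilon=1/2$ and $\alpha<1/2-\varepsilon'$. More than half of the observations of every contaminated data set have depth at least some fixed $\delta>0$. Thus the whole deeper half has depth at least $\delta$. Every center point is either eligible or in the convex hull of the deeper half. Theorem 3(i), with threshold $\min(\delta,\delta_0)$, gives the required ball.

Center sets are nonempty, so their SBP is at least their MBP. Lemma 1(i) then bounds their breakdown point by $(n+1)/(2n)$.

(ii) Fix $a>0$. By symmetry, every halfspace at distance at least $a$ from $\mu$ has probability at most $\frac12-\frac12F\{|y-\mu|<a\}<\frac12$. Empirical halfspace probabilities converge uniformly almost surely. Hence, for large $n$, the convex hull of the deeper half comes within distance $a$ of $\mu$.

Since $F$ has a density, population halfspace depth tends to $1/2$ as $x\to\mu$. As $a$ is arbitrary, the largest sample halfspace depth on this convex hull is at least $1/2-o(1)$. So all center points, eligible or not, have sample halfspace depth at least $1/2-o(1)$. By the same bound on halfspaces, they eventually lie within distance $a$ of $\mu$.

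(iii) By affine invariance take $F=N(0,I)$. Write $\rho=\rho_n$ and $\eta=(\log n)/n$. With probability tending to one:

- Theorem 4 applies, and $\mathcal X_n$ is nearly normal;
- $\max|X_i|\le\log n$;
- all empirical moments of order at most four are within $\rho$ of their expectations;
- $t(\mathcal X_n)$ is eligible.

The last assertion uses $t(\mathcal X_n)=O_P(n^{-1/2})$ and the choice of $\delta_0$. On this event, $C_n^*$ is the set of eligible points.

Let $x$ be eligible, and let $\mathcal Z$ be a corresponding nearly normal list. Apply Theorem 4 to $(x,\mathcal X_n)$ and $(t(\mathcal Z),\mathcal Z)$. Normalize the resulting matrix by $\|A\|=1$, and write
$$A^\top=\begin{pmatrix}b&k^\top\\q&M\end{pmatrix}.$$

Take $h=(\tau,u)$, with $|u|=1$ and $\tau\in\{0,\frac12,1\}$. The signs of $h\cdot A\hat Z_i$ and $h\cdot\hat X_i$ agree unless $|h\cdot\hat X_i|=O(\eta\log n)$. This exception affects a fraction $O(\rho)$ of the indices. Both lists are nearly normal, so the standard normal distribution function $\Phi$ satisfies
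$$\Phi\Big(\frac{\tau b+k\cdot u}{|\tau q+Mu|}\Big)=\Phi(\tau)+O(\rho).$$
The denominator cannot vanish, since the corresponding fraction of indices would then be 0 or 1. Therefore
$$\tau b+k\cdot u=\tau|\tau q+Mu|+O(\rho).$$

The case $\tau=0$ gives $k=O(\rho)$. The other two cases give $|\tau q+Mu|=b+O(\rho)$. Since $\|A\|=1$, the number $b$ is bounded below by a positive constant. Squaring and comparing $u$ with $-u$ gives
$$M^\top q=O(\rho),\qquad \tau^2|q|^2+|Mu|^2=b^2+O(\rho)\qquad(\tau=\tfrac12,1).$$
Hence $|q|^2=O(\rho)$, then $M^\top M=b^2I+O(\rho)$, and finally $q=O(\rho)$.

The statistic $t$ is orthogonally equivariant. After an orthogonal transformation of $\mathcal Z$, we may therefore assume that $A^{-1}$ is a positive multiple of
$$\begin{pmatrix}1&a^\top\\v&I+L\end{pmatrix},\qquad a,\ v,\ L=O(\rho).$$
Write $\tilde O(1/n)$ for a term bounded by a fixed power of $\log n$ divided by $n$. Theorem 4 gives
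$$Z_i=X_i+v+LX_i-(a\cdot X_i)X_i+\tilde O(1/n).$$

The Jacobian of $\psi$ is
$$J(z)=I-\frac{(|z|^2-d-2)I+2zz^\top}{2d+4}.$$
For standard normal $X$ we have $EJ(X)=I$, and $EJ(X)LX=0$ by symmetry. Also, since $E|X|^2XX^\top=(d+2)I$,
$$E\,J(X)X(a\cdot X)=a-\frac{3(d+2)-(d+2)}{2d+4}\,a=0 .$$
Taylor expansion and the bounds on the empirical moments yield
$$t(\mathcal Z)=t(\mathcal X_n)+v+\tilde O(1/n).$$
In particular $t(\mathcal Z)=O(\rho)$. Applying the bound of Theorem 4 to the pair $x$, $t(\mathcal Z)$ gives $x=t(\mathcal Z)-v+\tilde O(1/n)$. Thus
$$x=t(\mathcal X_n)+\tilde O(1/n)\quad\text{uniformly over }x\in C_n^*.$$

The vector $(|X|^2-d-2)X$ has mean zero and covariance $(2d+4)I$, and it is uncorrelated with $X$. Hence $\operatorname{Cov}\psi(X)=\kappa_dI$. The central limit theorem completes the proof. □

**Proof of Theorem 6.** Again take $F=N(0,I)$. Embed $F$ in the family of distributions of
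$$g_{\mu,a}(X)=\mu+\frac{X}{1+a\cdot X},\qquad(\mu,a)\in\mathbb R^{2d}.$$
The square root of the normal density extends to a smooth half-density on real projective space, vanishing to all orders at infinity. The maps $g_{\mu,a}$ act smoothly on this compact space. So the family is differentiable in quadratic mean at the origin.

The scores for $\mu$ and $a$ are $X$ and $(d+1-|X|^2)X$. The information matrix is
$$\begin{pmatrix}I&-I\\-I&(2d+5)I\end{pmatrix},$$
and the $\mu$-block of its inverse is $\kappa_dI$.

Let $T_n$ be a measurable selection from the center set. One exists because the relation "$x$ is a center point of $\mathcal Y$" is semialgebraic. Fix $h\in\mathbb R^{2d}$, and take $(\mu,a)=h/\sqrt n$. With probability tending to one, $1+a\cdot X_i>0$ for all $i$. Then $g_{\mu,a}$ maps the convex hull of $\mathcal X_n$ onto that of the transformed sample and preserves order types there. It therefore maps center set to center set.

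Fix $r'>r$. If $C_n$ lies in the ball of radius $r/\sqrt n$ about 0, then for large $n$ its image lies within $r'/\sqrt n$ of $\mu$. Consequently,
$$P_{h/\sqrt n}\big(\sqrt n\,|T_n-\mu|>r'\big)\le P\Big(\sup_{x\in C_n}\sqrt n\,|x|>r\Big)+o(1).$$

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), applied to the loss $1\{|x|>r'\}$, states that
$$\sup_{H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}P_{h/\sqrt n}\big(\sqrt n\,|T_n-\mu|>r'\big)\ge P(\kappa_d\chi_d^2>r'^2).$$
Combine the two inequalities and let $r'\downarrow r$. □

## References

Bárány, I. and Pór, A. (2022). Orientation preserving maps of the $n\times n$ grid. *Journal of Computational Geometry*.

Bárány, I., Pór, A., and Valtr, P. (2021). Orientation preserving maps of the square grid. *37th International Symposium on Computational Geometry*.

Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* **47**, 549–595.

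Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.

Chen, Z. (1995). Bounds for the breakdown point of the simplicial median. *Journal of Multivariate Analysis* **55**, 1–13.

Dang, X. and Serfling, R. (2010). Nonparametric depth-based multivariate outlier identifiers, and masking robustness properties. *Journal of Statistical Planning and Inference* **140**, 198–213.

Davies, L. and Gather, U. (1993). The identification of multiple outliers. *Journal of the American Statistical Association* **88**, 782–792.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Annals of Statistics* **20**, 1803–1827.

Goaoc, X., Hubard, A., de Joannis de Verclos, R., Sereni, J.-S., and Volec, J. (2015). Limits of order types. *31st International Symposium on Computational Geometry*. Extended version, 2018.

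Goodman, J. E. and Pollack, R. (1983). Multidimensional sorting. *SIAM Journal on Computing* **12**, 484–507.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* **27**, 222–224.

Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics* **19**, 229–248.

Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. *Journal of Mathematical Psychology* **1**, 1–27.

Oja, H. and Paindaveine, D. (2005). Optimal signed-rank tests based on hyperplanes. *Journal of Statistical Planning and Inference* **135**, 300–323.

Randles, R. H. (1989). A distribution-free multivariate sign test based on interdirections. *Journal of the American Statistical Association* **84**, 1045–1050.

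Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79**, 871–880.

Rousseeuw, P. J. and Hubert, M. (1999). Depth in an arrangement of hyperplanes. *Discrete and Computational Geometry* **22**, 167–176.

Serfling, R. and Wang, S. (2014). General foundations for studying masking and swamping robustness of outlier identifiers. *Statistical Methodology* **20**, 79–90.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, S. and Serfling, R. (2015). On masking and swamping robustness of leading nonparametric outlier identifiers for univariate data. *Journal of Statistical Planning and Inference* **162**, 62–74.

Wang, S. and Serfling, R. (2018). On masking and swamping robustness of leading nonparametric outlier identifiers for multivariate data. *Journal of Multivariate Analysis* **166**, 32–49.
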